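# Space-Efficient Sampling at the Optimal Rate and in Any Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Guha and McGregor showed that a density with $k$ linear pieces can be learned to $L_1$ error $\epsilon$ in one pass and $\tilde O(k)$ space, from $\tilde O(k^2/\epsilon^4)$ randomly ordered samples. We show that the optimal $O(k/\epsilon^2)$ samples suffice in $\tilde O(k)$ space, even if an adversary orders them. More generally, fix $\gamma>0$ and consider any density at distance $\mathrm{opt}$ from the densities with $k$ polynomial pieces of degree $d$. One pass over $O(k(d+1)/\epsilon^2)$ samples, in $\tilde O(k(d+1))$ space, gives error $(2+\gamma)\mathrm{opt}+\epsilon$. The slack $\gamma$ is necessary: error $2\,\mathrm{opt}+\epsilon$ requires $\Omega(k/\sqrt\epsilon)$ bits.

## 1 Introduction

A density with $k$ linear pieces is described by $O(k)$ numbers, but learning it to error $\epsilon$ takes $\Theta(k/\epsilon^2)$ samples. A learner that keeps its samples therefore uses far more memory than its answer occupies. Guha and McGregor [15] reduced the memory to $\tilde O(k)$ at the price of squaring the number of samples. They asked how far space can be reduced without such a price. We show that, up to logarithmic factors in the space, there is no price.

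**Data Stream Model:** Independent samples are drawn from an unknown density $f$ on $\mathbb R$. An adversary, who sees the samples but not the algorithm's coins, puts them in any order. The algorithm reads them once. It is told nothing about the range of $f$ or the widths of its pieces. The following example shows why sampling noise need not cost memory.

**Example 1** (Finding a Step). *Cut $[0,1)$ into many equal intervals. Suppose $f$ is uniform, except that mass $\epsilon$ has been moved between the two halves of one interval. For each interval, consider the difference between the fractions of the $n$ samples that fall in its two halves. One difference has mean $2\epsilon$ and the others have mean zero. Their variances sum to at most $1/n$, however many intervals there are. So for $n\gg\epsilon^{-2}$ the special interval is an $L_2$ heavy hitter, and a small sketch finds it in any order.*

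**Related Work:** Chang and Kannan [6] learn piecewise-linear densities from adversarially ordered samples using $2\ell$ passes and $\tilde O(k^3\epsilon^{-2/\ell})$ space. (Their accompanying lower bound is for a generalization of the learning problem.) Besides their one-pass algorithm for random order, Guha and McGregor [15] improve this space bound to $\tilde O(k\epsilon^{-1/\ell})$.

Without a space restriction, Chan et al. [4] and Acharya et al. [1] learn piecewise polynomials efficiently, the latter from $O(k(d+1)/\epsilon^2)$ samples. Hao et al. [16] bring the approximation factor down to $2+\gamma$. A quantile summary [14] with rank error about $\epsilon/(k(d+1))$ retains what these methods need. This gives $\tilde O(k(d+1)/\epsilon)$ space, the best bound we know of at this sample size. Memory restrictions have also been studied for distribution testing [11] and hypothesis selection [2].

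We use several known ideas. Gilbert et al. [13] build histograms from sketches of wavelet coefficients, although their target is the empirical data rather than its source. Keeping only large coefficients is standard in density estimation [12], and our coefficients vanish on polynomials as Alpert's do [3]. Correcting a polynomial fit by a step function is the idea of [16], and greedy merging is from [1].

**Our Results:** The main result, Theorem 3, is a one-pass algorithm with error $(2+\gamma)\mathrm{opt}+\epsilon$ and failure probability $\delta$. It uses

$$O\!\left(\frac{k(d+1)\gamma^{-2}+\log\delta^{-1}}{\epsilon^2}\right)\text{ samples}\qquad\text{and}\qquad \tilde O\!\left(\frac{k(d+1)}{\gamma^3}\right)\text{ space.}$$

For fixed $\gamma$ and $\delta$, the sample bound is optimal when $d$ is constant, and within a factor $\mathrm{polylog}(d)$ of optimal in general [4]. No approximation factor below 2 is possible, even with unlimited space [5]. In Section 4 we prove that the space must grow polynomially in $1/\gamma$.

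## 2 Notation and Preliminaries

A density belongs to $\mathcal P_{k,d}$ if there are *breakpoints* $z_0<\dots<z_k$ such that it is a polynomial of degree at most $d$ on each *piece* $[z_{i-1},z_i)$ and is zero elsewhere. We identify a function with the signed measure it defines, and write $\|\cdot\|$ for the $L_1$ (total variation) norm. Let $\mathrm{opt}=\inf_{g\in\mathcal P_{k,d}}\|f-g\|$. The unit mass at $x$ is $\delta_x$.

A *cell* is an interval $[a2^b,(a+1)2^b)$ with $a,b\in\mathbb Z$. A cell lies $j$ *levels below* another if it is contained in it and is $2^j$ times shorter.

The notation $\tilde O$ hides powers of $\log(k(d+1)/(\epsilon\gamma\delta))$. As in [15], a sample occupies one unit of space. So does a counter. We allow exact arithmetic, rounding, elementary functions, and root finding for polynomials of degree at most $2d$.

Let $\|\nu\|_{[m]}$ be the supremum of $\sum_i|\nu(J_i)|$ over $m$ disjoint intervals $J_i$. It is at most $\|\nu\|$, with equality if $m$ intervals of constant sign cover the support of $\nu$. For disjoint intervals $J$,

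$$\|\nu\|_{[jm]}\le j\|\nu\|_{[m]},\qquad \sum_J\big\|\nu|_J\big\|_{[m_J]}\le\|\nu\|_{[\sum_J m_J]}. \tag{1}$$

If $\phi$ is piecewise monotone with variation $\mathrm{Var}\,\phi$, then

$$\Big|\int\phi\,d\nu\Big|\le\Big(2\sup|\phi|+\frac{\mathrm{Var}\,\phi}{m}\Big)\|\nu\|_{[m]}. \tag{2}$$

To see this, write the integral as $\int_0^{\sup|\phi|}(\nu\{\phi>z\}-\nu\{\phi<-z\})\,dz$. A level set made of $j\ge1$ intervals has measure at most $(1+(j-1)/m)\|\nu\|_{[m]}$ in absolute value, and it forces $j-1$ crossings of that level. The number of crossings integrates to at most $\mathrm{Var}\,\phi$.

Besides the Chernoff, Hoeffding and McDiarmid inequalities, we need two classical results.

**Theorem 1** (VC inequality; see [10]). *With probability $1-\delta$, the empirical measure of $n$ independent samples is within $O(\sqrt{(v+\log\delta^{-1})/n})$ of the true measure on every set in a class of VC dimension $v$.*

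**Theorem 2** (Bernstein; de la Vallée Poussin; see [9]). *On the circle, differentiation increases the $L_1$ norm and the $L_\infty$ norm of a trigonometric polynomial of degree at most $b$ by at most a factor $b$. Multiplying the $j$-th Fourier coefficient by $\omega_j=\min\{1,(2-|j|/q)_+\}$, for every $j$, is convolution with a kernel of $L_1$ norm at most 3.*

## 3 Learning Piecewise-Polynomial Densities

We first describe a sketch that recovers the large members of a family of vectors. We then attach a vector to each cell, such that only cells containing a breakpoint need to be recovered. There are infinitely many scales and a sample can contribute to only a few, so the last ingredient chooses the scales as the stream goes by.

### 3.1 Heavy Vectors

The following subroutine is CountSketch [7] with bit testing [8], adapted to a seminorm.

**Lemma 1** (The *Heavy* Algorithm). *Let $[\cdot]$ be a seminorm on a subspace $Y\subseteq\mathbb R^p$ with $[y]\le\kappa\|y\|_2$. A fixed stream of additive updates in $Y$ defines vectors $y_I$, indexed by $I\in\{0,1\}^\ell$. Suppose that $y_I=b_I+c_I$ outside a set $S$ of at most $M/100$ indices, where*

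$$\sum_{I\notin S}[b_I]\le B,\qquad \sum_{I\notin S}\|c_I\|_2^2\le Q^2 .$$

*In $O(Mp\ell(\ell+\log\delta^{-1}))$ space, and without knowing $S$, $B$ or $Q$, one can list estimates $\tilde y_I\in Y$ such that with probability $1-\delta$,*

$$[\tilde y_I-y_I]=O\big(B/M+\kappa Q\sqrt{\ell/M}\big)\quad\text{for all } I .$$

*Here $\tilde y_I=0$ if $I$ is not listed.*

*Proof.* Use $O(\ell+\log\delta^{-1})$ independent rows. Each row hashes the indices to $M$ buckets and, separately, to signs $\sigma_I$, both pairwise independently. A bucket keeps $2\ell$ sums: for each bit position and bit value, the sum of $\sigma_Iy_I$ over its indices having that bit.

Fix $I$ and a row, and consider the other indices $J$ in the bucket of $I$. By Markov's inequality, each of the following fails with probability at most $1/100$.

- None of them is in $S$.
- Their values $[b_J]$ add up to at most $100B/M$.
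- The squared Euclidean norms of the $2\ell$ sums of their $\sigma_Jc_J$ add up to at most $100\ell Q^2/M$.

Call the row *good for $I$* if all three hold. With probability $1-\delta$, every $I$ has a majority of good rows.

Let $\tau=100B/M+15\kappa Q\sqrt{\ell/M}$. In a good row, the other indices contribute seminorm at most $\tau$ to each sum and to the bucket total. So $\sigma_I$ times the total estimates $y_I$ to within $\tau$. Moreover, if $[y_I]>2\tau$, choosing the sum of larger seminorm at each bit position spells out $I$.

List the index spelled by each bucket of each row. For a listed index, return the row estimate that is the center of the smallest ball containing a majority of its row estimates. This ball has radius at most $2\tau$ and contains a good estimate, so the error is at most $3\tau$. □

### 3.2 Fitting Polynomials

Fix $\eta\in(0,1/10]$, and let $q=d+1$ and $r=\lceil300q/\eta\rceil$. On $[-1,1)$ write $x=\cos\theta$. The points $\cos(\pi i/r)$ cut this interval into $r$ *bins*. For a signed measure $\mu$, let $A\mu$ be the step function that has the same mass as $\mu$ in each bin. Define

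$$R\mu=\sum_{j=1}^{2q-1}\omega_j\Big(\frac2\pi\int\sin j\theta\,d\mu\Big)\frac{\sin j\theta}{\sin\theta},\qquad V\mu=A\mu+(R\mu-AR\mu).$$

Since $\sin j\theta/\sin\theta$ is a polynomial of degree $j-1$ in $x$, the degree of $R\mu$ is at most $2d$.

Let $\psi(x)$ be the vector consisting of the $r$ bin indicators and the numbers $q^{-1/2}\sin j\theta$ for $1\le j<2q$. Then $\|\psi(x)\|_2^2\le3$, and $V\mu$ is a linear function of $\psi(\mu)=\int\psi\,d\mu$. An affine change of variable defines $A_J,R_J,V_J,\psi_J$ on any bounded interval $J$. These ignore mass outside $J$.

**Lemma 2.** *A polynomial $p$ of degree less than $b$ on $[-1,1)$ satisfies $\sup|p|\le b^2\|p\|$ and $\|p-Ap\|\le44(b/r)\|p\|$.*

*Proof.* Let $\|p\|=1$ and $w(\theta)=p(\cos\theta)\sin\theta=\sum_{j\le b}c_j\sin j\theta$. Then $\int_0^\pi|w|=1$, so $|c_j|\le1$. Hence $|w|\le b$ and $|p|\le\sum_j j|c_j|\le b^2$.

Treating the angles within $1/b$ of $0$ or $\pi$ separately gives $\int_0^\pi|p(\cos\theta)|\,d\theta\le2b+\pi b/2\le4b$. Since $w'=p\cos\theta-p'\sin^2\theta$, Theorem 2 gives

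$$\int_{-1}^1\sqrt{1-x^2}\,|p'(x)|\,dx\le5b .$$

A bin $C$ other than the two end bins has $|C|\le(2\pi/r)\sqrt{1-x^2}$ for all $x\in C$, and $\int_C|p-Ap|\le|C|\int_C|p'|$. These bins therefore contribute at most $10\pi b/r$ in total. Each end bin contributes at most $2\int_C|p|\le2\pi b/r$. □

**Lemma 3.** *The operators $V_J$ have the following properties.*

1. *$V_J\mu$ has mass $\mu(J)$. It equals $\mu|_J$ if $\mu|_J$ is a polynomial of degree at most $d$.*
2. *$\|V_J\mu\|\le\min\big\{(1+\eta)\|\mu|_J\|,\ 2\|\mu|_J\|_{[r]},\ 2\sqrt r\,\|\psi_J(\mu)\|_2\big\}$.*
3. *Let $\mathcal V$ apply $V_J$ on each of finitely many disjoint intervals $J$, and leave the measure unchanged elsewhere. Then $\|\mathcal V\mu\|\le(1+\eta)\|\mu\|$, and $\|\mathcal V\mu\|_{[m]}\le30\|\mu\|_{[m]}$ for every $m$.*

*Proof.* Part 1 holds because $A$ preserves mass and, by orthogonality of the sines, $R$ fixes polynomials of degree at most $d$.

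For part 2, Lemma 2 gives $\|V\mu\|\le\|A\mu\|+(\eta/3)\|R\mu\|$. The first term is at most each of $\|\mu\|$, $\|\mu\|_{[r]}$ and $\sqrt r\|\psi(\mu)\|_2$. For the second, note that $\int\phi\,R\mu=\int R^*\phi\,d\mu$, where $R^*\phi$ is the convolution of the kernel of Theorem 2 with the odd extension of $\phi(\cos\theta)$. If $|\phi|\le1$, Theorem 2 gives $|R^*\phi|\le3$ and $\mathrm{Var}\,R^*\phi\le6\pi q\le r$. Thus $\|R\mu\|\le3\|\mu\|$, and $\|R\mu\|\le7\|\mu\|_{[r]}$ by (2). Finally, Cauchy–Schwarz and Parseval give $\|R\mu\|\le\sqrt{2q}\,\|\psi(\mu)\|_2$.

The first claim of part 3 is now immediate. For the second, let $\phi$ be $\pm1$ on each of $m$ disjoint intervals and zero elsewhere. The adjoint of $\mathcal V$ is given by

$$\mathcal V^*\phi=\bar\phi+\sum_JR_J^*(\phi-A_J\phi),$$

where $\bar\phi$ is $\phi$ averaged on each bin of each $J$. Averaging does not increase variation. So if $\phi$ has variation $v_J$ on $J$, then $\phi-A_J\phi$ has variation at most $2v_J$ and absolute value at most $v_J$ there. Its odd extension has variation at most $8v_J$ on the circle. Hence $R_J^*(\phi-A_J\phi)$ has variation at most $12v_J$ on $J$, and it vanishes at both ends of $J$.

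It follows that $\mathrm{Var}\,\mathcal V^*\phi\le13\,\mathrm{Var}\,\phi\le26m$. The first claim gives $|\mathcal V^*\phi|\le2$. Now apply (2). □

**The Merge Algorithm:** The sketch will produce a function $F$ with $\tilde O(k)$ local fits. Using $F$ directly would cost logarithmic factors in the sample size, so we simplify it. Let

$$K=4\lceil(k+1)/\eta\rceil,\qquad m=Kr .$$

The input $F$ is a polynomial of degree at most $2d$ on each of finitely many consecutive bounded intervals, and is zero on the two remaining rays. Define $e(J)=\|F|_J-V_JF\|_{[r]}$. While more than $K$ bounded intervals remain, merge the adjacent pair whose union has the smallest $e$. Return the function $h$ that equals $V_JF$ on each final interval $J$ formed by merging, and equals $F$ elsewhere.

**Lemma 4.** *We have $\int h=\int F$. If $F=g+\mu+\nu$, where $g\in\mathcal P_{k,d}$ and $\mu,\nu$ are signed measures, then*

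$$\|h-g\|\le(1+13\eta)\|\mu\|+8\|\nu\|_{[m]} .$$

*Proof.* The first claim follows from Lemma 3. If $J$ has no breakpoint of $g$ in its interior, the same lemma gives

$$\|V_JF-g|_J\|\le(1+\eta)\|\mu|_J\|+2\|\nu|_J\|_{[r]}, \tag{3}$$

and hence $e(J)\le3\|\mu|_J\|+3\|\nu|_J\|_{[r]}$. Before each merge there are $K/2$ disjoint adjacent pairs, and at least $K/4$ of their unions have no interior breakpoint. Averaging over $K/4$ of these and using (1), every interval formed by merging has

$$e(J)\le e^*:=12\big(\|\mu\|+\|\nu\|_{[m]}\big)/K .$$

Let $J$ be a final interval or a ray, with $j$ interior breakpoints. We claim that

$$\|(h-g)|_J\|\le(1+\eta)\|\mu|_J\|+2\|\nu|_J\|_{[(4j+1)r]}+4je^* . \tag{4}$$

If $J$ was never merged, then $h-g=\mu+\nu$ has at most $(j+1)(2d+1)$ intervals of constant sign in $J$, which gives (4). If $J$ was merged and $j=0$, use (3).

In the remaining case, $h-g$ is a step function with $r$ steps plus a function with $j+1$ polynomial pieces of degree at most $2d$. It is monotone on each of at most $r+j+2d(j+1)\le2jr$ intervals, so it has at most $4jr$ intervals of constant sign. Therefore

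$$\|(h-g)|_J\|=\|(h-F+\mu+\nu)|_J\|_{[4jr]}\le4j\,e(J)+\|\mu|_J\|+\|\nu|_J\|_{[4jr]} .$$

Now sum (4) over $J$, using (1), $\sum_J(4j+1)\le3K$ and $\sum_J 4j\le\eta K$. □

### 3.3 Learning in One Pass

Assume $\epsilon,\delta\le1/2$. Let $c$ be a sufficiently large constant, and let $c'$ be sufficiently large given $c$. Set

$$n=\lceil(m+\ln\delta^{-1})/\epsilon^2\rceil,\qquad \lambda=\lceil\log_2(4q^2n^2/\delta)\rceil,\qquad N=2^\lambda,$$

$$s=\lceil\log_2\epsilon^{-1}\rceil,\qquad H=(s+2)\lambda,\qquad u_i=2^{-i}n,\qquad \Gamma=\lceil6ck\lambda/\eta\rceil,$$

$$G=1+3s\Gamma+Hk,\qquad t=\lceil12k\lambda^6/\eta\rceil,\qquad M=\lceil c'k\lambda^{20}/\eta^2\rceil .$$

The stream has $n$ samples. Note that $H\le3\lambda^2$, $G=O(k\lambda^2/\eta)$ and $\epsilon^2n\ge m\ge k/\eta^2$. We assume $G\le\epsilon n/8$ for now. The other case is easy and is treated in Theorem 3.

For a cell $I$ with halves $I'$ and $I''$, define

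$$\Delta_I=V_{I'}+V_{I''}-V_I,\qquad \Psi_I=(\psi_I,\psi_{I'},\psi_{I''}) .$$

Then $\Delta_I\mu=\Lambda_I\Psi_I(\mu)$ for a linear map $\Lambda_I$. By affine invariance, neither the span $Y$ of the vectors $\Psi_I(x)$ nor the seminorm $[y]=\|\Lambda_Iy\|$ on $Y$ depends on $I$. By Lemma 3, $\Lambda_Iy$ has mass zero, $\Delta_I$ annihilates polynomials of degree at most $d$, and

$$[\Psi_I(\mu)]\le4\|\mu|_I\|,\qquad [y]\le4\sqrt r\,\|y\|_2,\qquad \|\Psi_I(x)\|_2^2\le6. \tag{5}$$

For the analysis, fix $g\in\mathcal P_{k,d}$. Let $f_0=\min\{f,g\}$ and $\alpha=\|f-g\|/2$, so that $\|f-f_0\|=\|g-f_0\|=\alpha$. Independently label each sample $x$ *clean* with probability $f_0(x)/f(x)$, and *dirty* otherwise. Let $D$ be the number of dirty samples, and let $\hat f_0=\frac1n\sum_{x\text{ clean}}\delta_x$. A clean sample $x$ lies in a piece of $g$, which we denote $P_x$. A cell is *coarse* if it lies in a piece $P$ and is longer than $|P|/N$.

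**Lemma 5.** *With probability $1-O(\delta)$, all of the following hold.*

1. *No other sample lies within distance $|P_x|/N$ of a clean sample $x$.*
2. *$D\le(\alpha+\epsilon)n$ and $\|\hat f_0-f_0\|_{[m]}=O(\epsilon)$.*
3. *$\sum_{I\text{ coarse}}\|\Psi_I(\hat f_0-f_0)\|_2^2=O(\lambda^2/n)$.*

*Proof.* By Lemma 2, $f_0\le g\le2q^2g(P)/|P|$ on each piece $P$. So a given ordered pair of samples violates part 1 with probability at most $4q^2/N\le\delta/n^2$.

Part 2 follows from Hoeffding's inequality and from Theorem 1, applied to the events "clean and in a given union of $m$ intervals."

A point lies in at most $\lambda$ coarse cells. So the sum in part 3 is the squared norm of a centered average of $n$ independent vectors, each of norm at most $\sqrt{6\lambda}$. The expected norm is at most $\sqrt{6\lambda/n}$. By McDiarmid's inequality, the norm is $O(\sqrt{\lambda\log(1/\delta)/n})$ with probability $1-\delta$. □

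From now on, fix samples and labels with these properties, and fix their order.

**The Frames Algorithm:** This subroutine marks certain cells as *frames*. The aim is that most clean samples $x$ arrive inside a frame that is not too many levels above the scale of $P_x$. The algorithms of [6, 15] zoom in on small pieces over successive passes or segments of the stream. Here $s$ *stages* zoom in simultaneously, and each halves the number of samples served badly by its predecessors.

For $0\le i\le s$, let $\mathrm{top}_i(x)$ be the shortest frame containing $x$ that stages $1,\dots,i$ created before $x$ arrived. Let $\mathrm{key}_i(x)$ be the cell containing $x$ that lies $(i+2)\lambda$ levels below $\mathrm{top}_i(x)$. If there is no such frame, then $|\mathrm{top}_i(x)|=\infty$ and the key is a special null symbol. The algorithm is given in Fig. 1.

> **Algorithm** *Frames*. When $x$ arrives, each stage $i=1,\dots,s$ does the following.
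>
> 1. Using its own copy of *Heavy*, it estimates how many earlier samples had the same $\mathrm{key}_{i-1}$ as $x$. It calls $x$ *eligible* if the estimate exceeds $\tau_i=u_i/(8G)$. It then adds one to the count of this key.
> 2. If $x$ is eligible and the stage has fewer than $\Gamma$ *anchors*, it stores $x$ as an anchor with probability $\min\{1,ck\lambda/u_i\}$.
> 3. If $x$ was stored and the stage's nearest earlier anchor is at distance $\rho$, it takes the cell containing $x$ whose length is in $[N\rho,2N\rho)$. This cell and its two neighbors of the same length become frames.

*Figure 1: An algorithm for finding the scales of the pieces.*

There are at most $3s\Gamma$ frames. Every copy of *Heavy* has $M$ buckets per row and failure probability $1/N$. A copy names a cell by the earliest frame at most $H$ levels above it, among the stages that supply its input, together with the path down from that frame. A frame is identified by its stage and its serial number within that stage. Names therefore never change and have $\ell=O(\lambda^2)$ bits.

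Call a clean sample $x$ *$i$-resolved* if $|\mathrm{top}_i(x)|\le N^{i+1}|P_x|$. In that case $|\mathrm{key}_i(x)|\le|P_x|/N$, so this cell contains no other sample. A clean sample is *good* if it is $s$-resolved, and *lost* otherwise. Let $L$ be the number of lost samples.

**Lemma 6.** *With probability $1-O(\delta)$, we have $L\le\epsilon n+2\eta D$.*

*Proof.* We show by induction that if $u_i\ge\eta D$, then at most $u_i$ clean samples are not $i$-resolved. The largest such $i\le s$ then gives the lemma. The case $i=0$ is trivial. For $i\ge1$, condition on the coins of the earlier stages, which fixes the keys seen by stage $i$. Note that $u_i\ge\epsilon n/2\ge4G\ge 4k$.

*The estimates are accurate.* Each $(i-1)$-resolved sample has a key to itself. The other samples number at most $u_{i-1}+D\le3u_i/\eta$. So Lemma 1 applies to every prefix of the stream, with $S=\emptyset$, $B=3u_i/\eta$ and $Q=\sqrt n\le2u_i\eta/\sqrt k$. By the choice of $M$, all estimates have error at most $\tau_i$, except with probability $n/N$.

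It follows that no $(i-1)$-resolved sample is eligible, so at most $3u_i/\eta$ samples are eligible. It also follows that each key has at most $2\tau_i+1$ ineligible samples.

*Few unresolved samples are ineligible.* Let $x$ be clean and not $i$-resolved. Then $|\mathrm{top}_{i-1}(x)|>N^{i+1}|P_x|$. So $\mathrm{key}_{i-1}(x)$ is either null or longer than $P_x$, and in the latter case it contains a breakpoint.

To count such keys, call a cell a *fork* if both of its halves contain breakpoints. There are at most $k$ forks. The cells that contain a breakpoint and lie $(i+1)\lambda$ levels below a given frame number at most one more than the forks fewer than $H$ levels below that frame. Each fork is counted for at most $H$ frames. Including the null key, there are thus at most $G$ such keys. They account for at most $G(2\tau_i+1)\le u_i/2$ ineligible samples.

*Few unresolved samples are eligible.* Eligibility does not depend on the coins that stage $i$ uses in Line 2. By Chernoff bounds, the following hold except with probability $(k+1)/N^2$. The stage never reaches $\Gamma$ anchors. In each piece $P$ that has at least $\lfloor u_i/(2k)\rfloor$ eligible clean samples, at least two of the first $\lfloor u_i/(2k)\rfloor$ become anchors.

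When the second of these is stored, $|P|/N<\rho\le|P|$. The three resulting frames cover $P$, and each has length at most $2N|P|$. Hence all later clean samples in $P$ are $i$-resolved. Summing over the pieces, at most $u_i/2$ eligible clean samples are not $i$-resolved.

This completes the induction. The failure probabilities over all stages sum to $O(\delta)$. □

**The Learning Algorithm:** Write $\mathrm{top}(x)=\mathrm{top}_s(x)$ and $\mathrm{bot}(x)=\mathrm{key}_s(x)$. The *window* $W(x)$ consists of the $H$ cells containing $x$ from $\mathrm{top}(x)$ down to the parent of $\mathrm{bot}(x)$.

At the end of the stream, let $\mathcal U$ be the set of cells that lie between $0$ and $H-1$ levels below some frame. It contains every window. Let $S_1$ be the set of cells in $\mathcal U$ that strictly contain a frame. The algorithm is given in Fig. 2.

> **Algorithm** *Learn*.
>
> 1. Run *Frames*. Let $n_0$ count the samples that have no top. For every other sample $x$:
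>    - add $\psi_{\mathrm{top}(x)}(x)/n$ to a vector stored with the frame $\mathrm{top}(x)$;
>    - for each $I\in W(x)$, add $\Psi_I(x)/n$ to $y_I$ in a further copy of *Heavy*.
> 2. At the end, select the $t$ listed cells of $\mathcal U\setminus S_1$ with the largest $[\tilde y_I]$, or all of them if there are fewer. Let $T$ consist of these cells, their ancestors in $\mathcal U$, and $S_1$.
> 3. Using the vectors stored with the frames for the middle term, form
> $$F=\frac{n_0}{n}\mathbf 1_{[0,1)}+\frac1n\sum_{x\text{ with a top}}V_{\mathrm{top}(x)}\delta_x+\sum_{I\in T}\Lambda_I\tilde y_I .$$
> 4. Let $h=\textit{Merge}(F)$ and $h_+=\max\{h,0\}$. Output $h_+/\|h_+\|$.

*Figure 2: An algorithm for learning $f$ in one pass.*

Note that $\int F=1$. We need two counting facts.

First, *each point lies in at most $H$ cells of $\mathcal U\setminus S_1$*. Indeed, such a cell is contained in the shortest frame around the point, and is fewer than $H$ levels below it.

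Second, $|S_1|\le3s\Gamma H$. Given $I\in S_1$, take a maximal frame $\Phi\subsetneq I$. The shortest frame strictly containing $\Phi$ is also the shortest frame containing $I$, so $I$ is fewer than $H$ levels below it. Thus each $\Phi$ accounts for at most $H$ cells.

Let $S_2$ be the set of cells in $\mathcal U\setminus S_1$ that have a breakpoint in their interior, and let $S=S_1\cup S_2$. The two facts give

$$|S_2|\le(k+1)H\le t/2,\qquad |S|\le M/100,\qquad |T|=O(k\lambda^8/\eta).$$

The set $T^*=T\cup S_2$ is closed under taking ancestors in $\mathcal U$. Define $F^*$ in the same way as $F$, but with $T^*$ in place of $T$ and $y_I$ in place of $\tilde y_I$. In the next two lemmas we assume the conclusion of Lemma 6.

**Lemma 7.** *With probability $1-\delta$, we have $\|F-F^*\|=O(\eta\alpha+\epsilon)$.*

*Proof.* Condition on the run of *Frames*, which fixes the updates to the $y_I$. We decompose $y_I$ for each $I\in\mathcal U\setminus S$.

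Suppose $I$ is coarse, and let $x\in I$ be good. Then $I\subseteq\mathrm{top}(x)$ because $I\notin S_1$, and $|\mathrm{bot}(x)|\le|P_x|/N<|I|$. So $I\in W(x)$. Hence $y_I$ differs from $\Psi_I(\hat f_0)$ only through dirty and lost samples in $I$. Put $c_I=\Psi_I(\hat f_0-f_0)$ and $b_I=y_I-c_I$. Since $[\Psi_I(g)]=0$, (5) gives

$$[b_I]\le4\|(f_0-g)|_I\|+\frac4n\,\#\{\text{dirty or lost samples in }I\}.$$

Suppose $I$ is not coarse. Then it contains at most one clean sample. Let $c_I$ be that sample's contribution to $y_I$, if any, and let $b_I$ be the contribution of the dirty samples. The same bound on $[b_I]$ holds. These cells add at most $6H/n$ to $\sum\|c_I\|_2^2$.

By the first counting fact and Lemmas 5 and 6, we may apply Lemma 1 with

$$B=O(\lambda^2(\alpha+\epsilon)),\qquad Q=O(\lambda/\sqrt n),\qquad \kappa=4\sqrt r .$$

Every estimate therefore has error at most

$$\tau=O\big(\lambda^2(\alpha+\epsilon)/M+\lambda^2\sqrt{r/(nM)}\big).$$

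Now let $I\in S_2\setminus T$. If $I$ is not listed, then $[y_I]\le\tau$. Otherwise $t$ other cells were selected, each with true seminorm at least $[y_I]-2\tau$. At least $t/2$ of them are outside $S$. Averaging over these and using Cauchy–Schwarz,

$$[y_I]\le2\tau+2B/t+\kappa Q\sqrt{2/t}.$$

Substituting the values of $t$ and $M$,

$$\|F-F^*\|\le|T|\tau+|S_2|\big(2\tau+2B/t+\kappa Q\sqrt{2/t}\big)=O\big(\eta(\alpha+\epsilon)+\sqrt{kr/n}\big).$$

Finally, $kr/n\le\epsilon^2$. □

**Lemma 8.** *We can write $F^*=g+\mu+\nu$, where $\|\mu\|\le(1+O(\eta))\|f-g\|+O(\epsilon)$ and $\|\nu\|_{[m]}=O(\epsilon)$.*

*Proof.* If $x$ has a top, then $W(x)\cap T^*$ is an initial segment of its window. Let $J(x)$ be the first cell of $W(x)$ outside $T^*$, or $\mathrm{bot}(x)$ if there is none. The contributions of $x$ to $F^*$ telescope to $v_x/n$, where $v_x=V_{J(x)}\delta_x$. If $x$ has no top, put $v_x=\mathbf 1_{[0,1)}$. Then $F^*=\frac1n\sum_xv_x$ and $\|v_x\|\le1+\eta$.

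Let $\mathcal V$ be the operator of Lemma 3 for the maximal cells of $\mathcal U\setminus T^*$. These cells are disjoint and have no interior breakpoints, so $\mathcal Vg=g$. Hence $F^*=g+\mu+\nu$ with

$$\mu=\mathcal V(f_0-g)+\frac1n\sum_{x\text{ dirty}}v_x+\frac1n\sum_{x\text{ lost}}(v_x-\mathcal V\delta_x),$$

$$\nu=\mathcal V(\hat f_0-f_0)+\frac1n\sum_{x\text{ good}}(v_x-\mathcal V\delta_x).$$

By Lemmas 3, 5 and 6,

$$\|\mu\|\le(1+\eta)\big(\alpha+(D+2L)/n\big)\le(1+O(\eta))\,2\alpha+O(\epsilon).$$

By Lemmas 3 and 5, $\|\mathcal V(\hat f_0-f_0)\|_{[m]}=O(\epsilon)$. It remains to bound the sum over good $x$.

Every strict ancestor of $J(x)$ in $\mathcal U$ belongs to $T^*$, because it either comes earlier in $W(x)$ or strictly contains the frame $\mathrm{top}(x)$. So if $J(x)\in W(x)$, then $J(x)$ is maximal in $\mathcal U\setminus T^*$, and $v_x=\mathcal V\delta_x$.

If instead $J(x)=\mathrm{bot}(x)$, then any cell of $\mathcal U\setminus T^*$ containing $x$ lies inside $\mathrm{bot}(x)$. Thus $v_x-\mathcal V\delta_x$ is supported in $\mathrm{bot}(x)$, has mass zero, and has norm at most 4. The cells $\mathrm{bot}(x)$ of good samples are disjoint, since each contains only one sample. An interval therefore receives nonzero measure from at most two of these terms. So the sum contributes at most $8m/n\le8\epsilon^2$ to $\|\nu\|_{[m]}$. □

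**Theorem 3** (The *Learn* Algorithm). *Let $k\ge1$, $d\ge0$ and $\epsilon,\gamma,\delta\in(0,1/2]$. There is a polynomial-time algorithm that makes one pass over*

$$n=O\big((k(d+1)\gamma^{-2}+\log\delta^{-1})/\epsilon^2\big)$$

*adversarially ordered samples from any density $f$ on $\mathbb R$, uses $\tilde O(k(d+1)/\gamma^3)$ space, and returns a density $\hat h$ such that, with probability at least $1-\delta$,*

$$\|\hat h-f\|\le(2+\gamma)\,\mathrm{opt}+\epsilon .$$

*Proof.* Choose $g\in\mathcal P_{k,d}$ with $\|f-g\|\le\mathrm{opt}+\epsilon$. Suppose first that $G\le\epsilon n/8$. Add $F-F^*$ to the measure $\mu$ of Lemma 8, and apply Lemmas 7 and 4. With probability $1-O(\delta)$,

$$\|h-g\|\le(1+O(\eta))\|f-g\|+O(\epsilon). \tag{6}$$

If $G>\epsilon n/8$, then $n\le(\epsilon n)^2/m\le64G^2/m=O(k\lambda^4)$, and we store all the samples. Let $F$ spread mass $1/n$ uniformly over a short interval around each sample, with these intervals disjoint. Theorem 1 gives $\|F-f\|_{[m]}\le2m/n+O(\epsilon)=O(\epsilon)$. Lemma 4 with $\mu=f-g$ and $\nu=F-f$ again yields (6).

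Let $a=\|h_+-h\|$. Clipping $h$ at zero reduces its distance to $g$ by exactly $a$. Since $\int h=1$, normalizing then moves it by exactly $a$. So (6) also holds for $\hat h=h_+/\|h_+\|$. Take $\eta$ to be a small constant times $\gamma$, rescale $\epsilon$ and $\delta$ by constants, and use the triangle inequality. The sample bound follows from $m=O(kq/\eta^2)$.

The copies of *Heavy* use $\tilde O(Mr)=\tilde O(kq/\eta^3)$ space. This also covers the anchors, the frames, the terms of $F$, and the endpoints of its pieces. *Merge* recomputes the polynomial on a piece whenever it is needed. It evaluates $e(J)$ by scanning the intervals of constant sign from left to right, using a dynamic program with $O(r)$ states. Every step takes polynomial time. □

Taking $d=1$ and a constant $\gamma$ improves both Theorem 5 and Theorem 6 of [15]. Table 1 compares the bounds.

| | Samples | Space | Passes | Order | Target $f$ |
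|---|---|---|---|---|---|
| [6] | $\tilde O(1.25^\ell\ell k^6\epsilon^{-6})$ | $\tilde O(k^3\epsilon^{-2/\ell})$ | $2\ell$ | Adversarial | $k$-linear |
| [15, Thm. 6] | $\tilde O(1.25^\ell\ell k^2\epsilon^{-4})$ | $\tilde O(k\epsilon^{-1/\ell})$ | $2\ell$ | Adversarial | $k$-linear |
| [15, Thm. 5] | $\tilde O(k^2\epsilon^{-4})$ | $\tilde O(k)$ | 1 | Random | $k$-linear |
| [1, 16] with [14] | $O(k\epsilon^{-2})$ | $\tilde O(k\epsilon^{-1})$ | 1 | Adversarial | Any |
| Theorem 3 | $O(k\epsilon^{-2})$ | $\tilde O(k)$ | 1 | Adversarial | Any |

*Table 1: Bounds for $d=1$ and constant $\gamma,\delta$.*

**Remark:** The output has $O(k(d+1)/\gamma^2)$ pieces of degree at most $2d$, so it need not lie in $\mathcal P_{k,d}$. By (6), any member of $\mathcal P_{k,d}$ that is nearest to it, up to $\epsilon$, has error $(3+O(\gamma))\mathrm{opt}+O(\epsilon)$. Finding such a member needs no samples, but we make no claim about the cost of that search.

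## 4 Importance of the Slack

Theorem 3 uses space polylogarithmic in $1/\epsilon$ for every fixed approximation factor above 2. We now show that this is impossible at 2. The proof hides part of the density on a fine random set, as in the sample lower bound of Chan et al. [5]. We use this device to force the output to encode a long string.

**Theorem 4.** *Let $k\ge8$, $d\ge0$, $0<\gamma\le1/200$ and $\epsilon\le\gamma^2/3$. Suppose an algorithm uses a fixed finite number of samples and, for every $f$, has error at most $(2+\gamma)\mathrm{opt}+\epsilon$ with probability $9/10$. If its output is determined by its coins and $b$ bits of memory, then $b=\Omega(k/\gamma)$. In particular, for small $\epsilon$, error $2\,\mathrm{opt}+\epsilon$ requires $\Omega(k/\sqrt\epsilon)$ bits. This holds even with random order and any number of passes.*

*Proof.* Choose $\xi\in[\gamma,2\gamma]$ such that $\rho=100\xi$ is the reciprocal of an integer at least 2. Let $\beta=\xi/3$, $\beta'=(1-\rho)\beta$, $k'=2\lfloor(k-2)/6\rfloor$ and $w=k'/\rho$.

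Cut $[0,1)$ into $w$ equal blocks, and choose $\sigma\in\{\pm1\}^w$ uniformly. Let $\bar f$ equal $1+\beta\sigma_j$ on the left half of block $j$ and $1-\beta\sigma_j$ on its right half.

Independently choose $k'/2$ random blocks in each half of $[0,1)$, and let $E$ be their union. Define densities $g_+$ and $g_-$ that equal $\bar f$ on $E$. Outside $E$, let $g_\pm$ equal $1\pm\beta$ on $[0,\frac12)$ and $1\mp\beta$ on $[\frac12,1)$. Each has at most $3k'+2\le k$ constant pieces, and $\|g_\pm-\bar f\|=\beta'$. Every function $h$ satisfies

$$\|h-g_+\|+\|h-g_-\|\ge2\beta'+2\int_E|h-\bar f|. \tag{7}$$

Fix $\sigma$, $E$ and $g\in\{g_+,g_-\}$. Cut $[0,1)$ into $Z$ equal slots, where $Z$ is a multiple of $2w$ that tends to infinity. Cut each slot into $1/\xi$ equal parts and pick one at random. Let $X$ be the union of the picked parts, and put

$$f=g+\xi^{-1}(\bar f-g)\mathbf 1_X .$$

This is a density with $|f-g|\le2/3$ and $\|f-g\|=\beta'$. It gives each slot the same mass as $\bar f$ does, and its average over $X$ is $\bar f$. The samples fall in distinct slots with probability $1-o(1)$. So their joint law is within $o(1)$ in total variation of the law of samples from $\bar f$.

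Given its coins, the algorithm has at most $2^b$ possible outputs $h$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ they all satisfy

$$\int_X\min\{|h-g|,1\}\le\xi\|h-g\|+\xi\beta .$$

Since $|h-f|\ge|h-g|+|f-g|-2\min\{|h-g|,|f-g|\}$, this implies

$$\|h-f\|\ge(1-2\xi)\|h-g\|+\beta'-2\xi\beta .$$

A successful output has $\|h-f\|\le(2+\xi)\beta'+\xi\beta$, and therefore

$$\|h-g\|\le\beta'+8\xi\beta. \tag{8}$$

Now run the algorithm on samples from $\bar f$. By the above, (8) holds for both $g_+$ and $g_-$ with probability at least $3/4$. When it does, (7) gives $\int_E|h-\bar f|\le\rho\beta/10$.

Guess each $\sigma_j$ by comparing the masses that $h$ gives to the two halves of block $j$. A wrong guess contributes at least $\beta/w$ to $\int|h-\bar f|$ on that block. So the expected fraction of wrong guesses among the blocks of $E$ is at most $1/4+1/10=0.35$.

In this run $E$ is independent of $(\sigma,h)$, so the same bound holds for the fraction among all $w$ blocks. Fano's inequality gives $b\ge(1-\mathsf H(0.35))\,w=\Omega(k/\gamma)$, where $\mathsf H$ is the binary entropy. For the factor 2, take $\gamma=\sqrt{3\epsilon}$. □

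## 5 Conclusions

Piecewise-polynomial densities can be learned in one pass, with memory close to the size of their description, at the sample size of the best unrestricted methods. Neither random order nor an exact model is needed. Two quantitative questions remain. The space in Theorem 3 is $O(k(d+1)\gamma^{-3}\lambda^{25})$, where $\lambda$ is the logarithm defined in Section 3.3. We have not tried to reduce this large exponent, and we do not know whether the logarithms can be removed entirely. The correct power of $1/\gamma$, which lies between 1 and 3, is also open.
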